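# Equilibria of All Interaction Kernels in Euclidean and Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A configuration of agents is *balanced* if it is at rest under every interaction law that depends only on distance. It is *group-balanced* if its symmetries force this. We determine the Euclidean and hyperbolic spaces in which the two notions agree. Every locally finite balanced subset of the Euclidean plane is group-balanced, with no assumption on its minimal distance, and this fails in every higher dimension. These results prove Conjectures 5.1 and 5.2 of Cohn, Elkies, Kumar and Schürmann. In hyperbolic space the implication fails from dimension two on: there are continuum many balanced configurations with no symmetry at all, and the Poincaré disk also contains periodic counterexamples.

**Keywords:** Interacting Agent Systems | Balanced Configurations | Geometric Coercivity | Rigidity | Hyperbolic Geometry

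## 1 Introduction

The equilibria of a system of interacting agents usually move when the interaction law changes. A few, such as lattices and regular polyhedra, do not. They arise in the search for universal energy minimizers. In inference, they are the states that reveal nothing about the law. The basic question about them is whether symmetry is the only cause.

Let $\mathcal M$ be Euclidean space $\mathbb R^d$ or hyperbolic space $\mathbb H^d$, and consider the first-order system

$$\dot x=\sum_{y\in X}\varphi\big(d_{\mathcal M}(x,y)\big)\,\mathbf w(x,y),\qquad x\in X. \tag{1}$$

Here $X\subset\mathcal M$ is locally finite, $\mathbf w(x,y)=\exp_x^{-1}y$, and the interaction kernel $\varphi$ has compact support. We call $X$ *balanced* if it is an equilibrium of (1) for every $\varphi$. We call it *group-balanced* if, for each $x\in X$, the isometries that preserve $X$ and fix $x$ have no other common fixed point. Group-balanced sets are balanced.

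Cohn, Elkies, Kumar and Schürmann conjectured that the converse holds in $\mathbb R^2$ and fails in $\mathbb R^d$ for sufficiently large $d$ [3, Conjectures 5.1 and 5.2]. We prove both conjectures, find the exact threshold, and settle the hyperbolic case:

$$\text{all balanced sets in }\mathcal M\text{ are group-balanced}\iff \mathcal M\in\{\mathbb R^1,\ \mathbb R^2,\ \mathbb H^1\}.$$

Our interest in the question comes from the approach of Maggioni, Miller, Qiu and Zhong [14] to learning (1) on manifolds. They treat the velocity field as a linear image of a function of one variable, and they compare its size with the distribution of pairwise Riemannian distances through a coercivity condition. Balanced configurations are exactly those on which the quadratic form in that condition vanishes.

Our proofs use the form of the sum in (1) in three ways.

- Kernels supported in a narrow window of distances give exact linear equations for a configuration that is known only approximately. This yields rigidity in $\mathbb R^2$.
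- Layers with the same distance distribution can cancel although no symmetry of the whole configuration exchanges them. This yields the example in $\mathbb R^3$.
- Sets whose fields vanish because of different symmetries can be superposed. This yields the examples in $\mathbb H^d$.

The theorems are stated in section 4, and the periodic examples are given in section 5. The remaining proofs are in the Appendix.

### 1.1 Connections and Related Work

Leech [11] introduced balanced configurations and showed that on $\mathbb S^2$ they are all group-balanced. The universal optima on spheres of [4] are balanced. Counterexamples on spheres of higher dimension, starting with $\mathbb S^6$, were constructed in [3], where the Euclidean questions were left open.

The closest earlier result is that of Pierson and Wellman [15]. They classified the balanced subsets of $\mathbb R^2$ in which a smallest distance is attained. They stated that they believed this hypothesis to be automatic but had no proof, and they raised the possibility of an extension to $\mathbb H^2$. Our planar proof uses their classification. Its new content is the exclusion of all sets without a smallest distance, including those whose spacing tends to zero at infinity. We know of no earlier counterexample in any $\mathbb R^d$ or $\mathbb H^d$.

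Coercivity conditions for kernel learning originate in [2, 12], and learning from steady states is studied in [9]. Equilibria of one fixed law on the line are treated in [7, 8].

We also borrow several standard devices: Ekeland's principle [6], the point selection known as Hofer's lemma [10], stacking of lattice layers as in sphere packing [5], the ping-pong argument, and Schreier's permutation proof of residual finiteness (for background on the last two, see [13]).

## 2 Model Equations

A *configuration* is a nonempty set with finitely many points in each ball. This is how we read "discrete" in [3], where it makes the sums in (1) finite.

A set is *$\delta$-separated* if distinct points are at distance at least $\delta$. It is a *Delone set* if it is separated and meets every ball of some fixed radius. It is *periodic* if it is invariant under a discrete cocompact group of isometries.

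| Symbol | Definition |
|---|---|
| $B(x,R)$ | open ball |
| $S_Y(x,r)$ | the *shell* $\{y\in Y: d_{\mathcal M}(x,y)=r\}$, for $r>0$ |
| $X\triangle P$ | symmetric difference |
| $\ell(x)$ | distance from $x\in X$ to $X\setminus\{x\}$ |
| $D(x)$ | $\sup\{R: X\cap B(x,R)\text{ is collinear}\}$, for $X\subset\mathbb R^2$ |

*Table 1: Notation.*

For a locally finite set $Y$ and $\varphi\in C_c^1([0,\infty))$, the field of $Y$ at $x\in\mathcal M$ is

$$\mathbf f_\varphi[Y](x)=\sum_{y\in Y}\varphi\big(d_{\mathcal M}(x,y)\big)\mathbf w(x,y)=\sum_{r>0}\varphi(r)\sum_{y\in S_Y(x,r)}\mathbf w(x,y). \tag{2}$$

**Definition 2.1.** The set $Y$ is *neutral at $x$* if $\mathbf f_\varphi[Y](x)=0$ for every $\varphi$.

The point $x$ need not belong to $Y$. A configuration is balanced precisely when it is neutral at each of its own points.

## 3 Linear Framework

For a finite set $\Omega\subset X$ of observed agents, put

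$$\mathcal Q_\Omega(\varphi)=\frac1{|\Omega|}\sum_{x\in\Omega}\big\|\mathbf f_\varphi[X](x)\big\|^2_{T_x\mathcal M}.$$

Up to normalization and averaging over the data, the geometric coercivity condition of [14] bounds this form from below by $c\int|\varphi(r)r|^2\,d\rho(r)$, where $\rho$ is the distribution of pairwise distances. Balance is the opposite extreme, in which $\mathcal Q_\Omega\equiv0$ for all $\Omega$.

**Lemma 3.1.**

(a) $Y$ is neutral at $x$ if and only if $\sum_{y\in S_Y(x,r)}\mathbf w(x,y)=0$ for all $r$. In $\mathbb R^d$, this says that each nonempty shell has centroid $x$.

(b) Neutrality at $x$ is preserved by locally finite disjoint unions, and by removing a subset that is neutral at $x$.

(c) If $Y$ is invariant under a group of isometries whose fixed set is $\{x\}$, then $Y$ is neutral at $x$.

(d) If $X,P\subset\mathbb R^d$ are balanced and $x\in X\cap P$, then for every $r>0$,

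$$\sum_{y\in S_{X\setminus P}(x,r)}(y-x)=\sum_{y\in S_{P\setminus X}(x,r)}(y-x). \tag{3}$$

*Proof.* For (a), choose a kernel that is nonzero at only one of the distances occurring in (2). Parts (b) and (d) follow from the linearity of (2) in the indicator function of $Y$. In (c), the field at $x$ is a tangent vector fixed by the group, so it is zero. ∎

Parts (a) and (c) are the usual criteria from [3, 11].

## 4 Equilibrium Theory

### 4.1 Rigidity in the Euclidean Plane

Call a subset of $\mathbb R^2$ *standard* if it is a translate of one of the following:

- **(T1)** a lattice $\Lambda$ of rank two;
- **(T2)** the set $\Lambda\setminus2\Lambda$ for such a lattice;
- **(T3)** the vertices of a tiling by regular hexagons, taken alone, or with the edge midpoints, or with the edge midpoints and the face centers.

A standard set has a nontrivial rotational symmetry about each of its points. We use the following known result.

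**Theorem 4.1** (Pierson and Wellman [15, Theorem 1.2]). *Let $X\subset\mathbb R^2$ be balanced and not collinear. If the set of distances between distinct points of $X$ has a smallest element, then $X$ is standard.*

In [15] the conclusion is phrased as follows: $X$ consists of one, two or all three of the sets of vertices, edge midpoints and face centers of a regular hexagon tiling or a lattice parallelogram tiling. Listing these combinations gives (T1)–(T3).

Our first theorem removes the hypothesis on distances.

**Theorem 4.2.** *Every balanced configuration in $\mathbb R^2$ is a single point, a progression $x+\mathbb Za$, or a standard set. In particular, it is group-balanced.*

No separation or growth condition is assumed. The proof, in Appendix B, rescales $X$ near points where the spacing is almost minimal. If the limit is two-dimensional, we show that $X$ agrees exactly with a standard set on a large disc, and then everywhere. If the limit is a line, we rescale again at the distance to the nearest point off that line, and reconstruct $X$ row by row.

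### 4.2 Higher Euclidean Dimensions

**Theorem 4.3.** *For every $d\ge3$ there is a periodic balanced configuration in $\mathbb R^d$ that is not group-balanced.*

### 4.3 Hyperbolic Space

**Theorem 4.4.**

*(a) There is a periodic balanced configuration in $\mathbb H^2$ that is not group-balanced.*

*(b) For every $d\ge2$ there are continuum many pairwise non-congruent, separated, balanced configurations in $\mathbb H^d$ whose only symmetry is the identity. For $d=2$ they can be taken to be Delone sets in which a smallest distance is attained.*

Thus the hypothesis of Theorem 4.1 forces no symmetry in the Poincaré disk.

In dimension one, Lemma 3.1(a) says that a balanced set is symmetric about each of its points. Together with Theorems 4.2–4.4, this gives the equivalence stated in the introduction.

## 5 Periodic Examples

### 5.1 Stacked Triangular Lattices

*Proof of Theorem 4.3.* Let $\Lambda\subset\mathbb R^2$ be the triangular lattice with minimal distance $1$. Write $\frac12\Lambda/\Lambda=\{0,u_1,u_2,u_3\}$, and regard each class as a subset of the plane. Rotation by $120^\circ$ permutes $u_1,u_2,u_3$ cyclically. Define

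$$t_k=\begin{cases}u_1,&k\equiv1\pmod 2,\\ u_2,&k\equiv2\pmod4,\\ u_3,&k\equiv4\pmod8,\\ 0,&k\equiv0\pmod8,\end{cases}\qquad X=\bigcup_{k\in\mathbb Z}t_k\times\{2k\}\subset\mathbb R^3 .$$

Let $x$ lie in layer $k$. The half-turn about the vertical line through $x$ preserves every layer, so the horizontal part of the field at $x$ vanishes. The vertical contribution of layer $k+j$ is

$$2j\sum_{u\in t_{k+j}-t_k}\varphi\Big(\sqrt{|u|^2+4j^2}\Big).$$

The three nonzero classes have the same distribution of lengths. The sum therefore depends only on $|j|$ and on whether $t_{k+j}=t_k$. Each level set of $t$ is a residue class, so $t_{k+j}=t_k$ if and only if $t_{k-j}=t_k$. Hence layers $k+j$ and $k-j$ cancel, and $X$ is balanced.

Now let $x$ lie in layer $1$, and let $g$ be a symmetry of $X$ fixing $x$. The six nearest neighbors of $x$ span its horizontal plane. So $g$ acts orthogonally on that plane and by $\pm1$ vertically.

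Relative to $x$, layers $2,0,-2,4$ have classes $u_3,u_1,u_3,u_2$. If the vertical sign were $-1$, then $g$ would send layer $2$ to layer $0$ and layer $-2$ to layer $4$. Its horizontal part would send $u_3$ to both $u_1$ and $u_2$, which is impossible. Thus every such $g$ fixes the vertical line through $x$, and $X$ is not group-balanced.

For $d>3$, take $X\times(3\mathbb Z)^{d-3}$. Summing over one factor at a time shows that this set is balanced. A symmetry fixing $(x,0)$ preserves the affine span of the points at distance less than $3$, which is $\mathbb R^3\times\{0\}$. It therefore fixes the same line. ∎

### 5.2 The Poincaré Disk

Tile $\mathbb H^2$ by regular quadrilaterals with angles $\pi/12$, and let $V$ be the vertex set. The nearest neighbors of a vertex are the $24$ vertices adjacent to it. Let $\alpha,\beta$ be the translations pairing opposite sides of one tile. By Poincaré's polygon theorem [1, §9.8], they generate the cocompact group

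$$\Gamma=\langle\alpha,\beta\mid c^6=1\rangle,\qquad c=\alpha\beta\alpha^{-1}\beta^{-1}.$$

This group is transitive on $V$, and the rotation $c$ generates the stabilizer of a vertex $o$. Let $\theta:\Gamma\to\mathbb Z^2$ be the abelianization. Since $\theta(c)=0$, we can label the vertices by $\theta(\gamma o)=\theta(\gamma)$. The rotation $c$ preserves labels.

*Proof of Theorem 4.4(a).* Define surjections $\pi_2:\Gamma\to A_4$ and $\pi_3:\Gamma\to A_5$ by

$$\pi_2(\alpha)=\pi_3(\alpha)=(123),\qquad\pi_2(\beta)=(12)(34),\qquad\pi_3(\beta)=(345).$$

For $p=2,3$, the element $\pi_p(c)$ has order $p$ and generates a subgroup that is not normal. Choose $\gamma_p\in\Gamma$ with

$$\pi_p(\gamma_p^{-1}c\gamma_p)\notin\langle\pi_p(c)\rangle. \tag{4}$$

Multiplying $\gamma_p$ by a power of $\alpha^3$ does not affect (4). We may therefore assume that $\theta(\gamma_2)$ and $\theta(\gamma_3)$ differ from each other and from the labels of $o$ and its $24$ neighbors. Choose $m$ so large that these differences persist modulo $m$, and put

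$$K_p=\ker\pi_p\cap\theta^{-1}(m\mathbb Z^2)\subset\Gamma,\qquad W_p=K_p\gamma_po,\qquad X=V\setminus(W_2\cup W_3).$$

The subgroup $K_p$ is normal, has finite index, and contains $c^p$. It therefore contains a nontrivial rotation about every vertex. By Lemma 3.1(c), the sets $V$, $W_2$ and $W_3$ are neutral at every vertex. The sets $W_2$ and $W_3$ are disjoint, since their labels differ modulo $m$. Hence $X$ is balanced by Lemma 3.1(b). It is periodic under $K_2\cap K_3$.

By (4), $c\gamma_po\notin W_p$. So $W_p$ is invariant under $c^p$ but not under $c$. It follows that $c^3$ does not preserve $W_2$ and $c^2$ does not preserve $W_3$. Both rotations preserve $V$ and the labels, so neither preserves $X$.

The set $X$ contains $o$ and its $24$ neighbors. The rotations about $o$ preserving $X$ thus form a group whose order divides $24$. This group has no element of order $2$ or $3$, so it is trivial. The stabilizer of $o$ is therefore trivial or generated by one reflection, and $X$ is not group-balanced. ∎

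## 6 Conclusion

In the Euclidean plane, equilibrium under all interaction kernels forces symmetry. In higher Euclidean dimensions, equal distance distributions can produce the same cancellation, and in hyperbolic space superposition can remove every symmetry. We do not decide whether a smallest distance must be attained by an infinite balanced configuration in $\mathbb R^d$ for $d\ge3$.

## Appendix A: Preliminaries

Appendices A and B concern $\mathbb R^2$.

### A.1 Shells

If a finite set $S$ lies on a circle of center $x$ and radius $r$, and has centroid $x$, then

$$\frac1{|S|}\sum_{y\in S}|y-z|^2=r^2+|x-z|^2\qquad\text{for all }z. \tag{5}$$

Such a set cannot be a single point. If it has three points, they are $120^\circ$ apart. If it has two or four, it is symmetric about $x$. For four points, this holds because an unordered pair of unit vectors with nonzero sum is determined by that sum.

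### A.2 Local Limits

Let $X_n$ be balanced configurations containing $0$. Suppose there is $\delta>0$ such that, for every $R$, the set $X_n\cap B(0,R)$ is $\delta$-separated for large $n$. A diagonal argument gives a subsequence, a $\delta$-separated set $P\ni0$, and maps $\xi_n:P\to X_n$ with the following properties:

- $\xi_n(p)\to p$ for each $p\in P$;
- for each $R$ and all large $n$, $X_n\cap B(0,R)\subset\xi_n(P\cap B(0,R+1))$.

We then write $X_n\to P$.

**Lemma A.1.** *Let $S$ be a nonempty shell of $P$ about $p\in P$. For large $n$, the set $\xi_n(S)$ is a union of complete shells of $X_n$ about $\xi_n(p)$, and*

$$\sum_{q\in S}\big(\xi_n(q)-\xi_n(p)\big)=0. \tag{6}$$

*In particular, $P$ is balanced.*

*Proof.* Choose a compact interval around the radius of $S$ that contains no other distance from $p$ to a point of $P$. For large $n$, the points of $X_n$ whose distance from $\xi_n(p)$ lies in this interval are exactly those of $\xi_n(S)$. Testing with a kernel supported in the interval and equal to $1$ near the radius of $S$ gives (6). Letting $n\to\infty$ shows that $P$ is balanced. ∎

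## Appendix B: Equilibrium Theory in the Plane

### B.1 Unique Continuation

**Lemma B.1.** *Let $P$ be balanced and $\delta$-separated. Suppose it contains a translate $\Lambda'$ of a lattice $\Lambda$ that has a fundamental parallelogram of area $A$ and diameter $\sigma$. Put $R_0=10^4\max(\sigma,A/\delta)$. Every balanced configuration $X$ that agrees with $P$ on $B(0,R_0)$ equals $P$.*

*Proof.* Suppose $Y=X\triangle P$ is nonempty. Let $y_0\in Y$ have least norm $R\ge R_0$, and put

$$Z=\Lambda'\cap B(y_0/2,R/10)\subset X\cap P.$$

Then $|Z|\ge\pi(R/10-\sigma)^2/A\ge\pi R^2/(400A)$.

For $x\in Z$, let $S(x)$ be the set of points of $Y$ nearest to $x$. Their distance from $x$ lies between $0.4R$ and $0.6R$. No nonempty subset of $S(x)$ has centroid $x$, since by (5) its mean squared norm would be at most $0.72R^2$.

By (3), it follows that $S(x)$ contains a point $\kappa(x)\in P\setminus X$. Also $|S(x)|\ge3$. Indeed, one point cannot satisfy (3), and two points satisfying it would coincide or have centroid $x$.

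Each fiber of $\kappa$ has at most four points. Otherwise two distinct points $x_1,x_2$ in the fiber over some $y$ are congruent modulo $2\Lambda$, and their midpoint $x$ lies in $Z$. For $z\in Y$, the affine function $t\mapsto|t-z|^2-|t-y|^2$ is nonnegative at $x_1$ and $x_2$. If $z\in S(x)$, it is nonpositive at $x$, so it vanishes at both $x_1$ and $x_2$. Then $z$ is $y$ or the mirror image of $y$ in the line $x_1x_2$. This contradicts $|S(x)|\ge3$.

It remains to count the values of $\kappa$. For $y=\kappa(x)$, the Voronoi cell of $y$ with respect to $P\setminus X$ is convex and contains both $x$ and $B(y,\delta/2)$. It thus contains a triangle with apex $x$, base $\delta$ and height at least $0.4R$. Take one such triangle for each value $y$. They have disjoint interiors, and they lie in $B(y_0/2,R)$ because $\delta\le\sigma$. So $\kappa$ has at most $5\pi R/\delta$ values.

Consequently $\pi R^2/(400A)\le20\pi R/\delta$. This gives $R\le8000A/\delta<R_0$, a contradiction. ∎

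### B.2 Local Rigidity

**Proposition B.2.** *Let $X_n\to P$.*

*(a) If $P$ is collinear, then for every $R$ the set $X_n\cap B(0,R)$ is collinear for large $n$.*

*(b) If $P$ is standard, then some $X_n$ is standard.*

*Proof.* In (a), $P$ is a point or a progression. In the latter case, (6) says that each $\xi_n(p)$ is the midpoint of the images of the two neighbors of $p$. Collinearity follows.

For (b), it suffices to prove the following claim.

> For every $R$ there are infinitely many $n$ for which $\xi_n$ agrees on $P\cap B(0,R+1)$ with an affine map $T_n$. In case (T3), $T_n$ is a similarity.

Indeed, fix $R$ larger than the radius $R_0$ that Lemma B.1 assigns to $P$. Then $T_n\to\mathrm{id}$. For large $n$ as in the claim, $T_nP$ is standard, agrees with $X_n$ on $B(0,R)$, and has its own radius $R_0$ less than $R$. Lemma B.1 gives $X_n=T_nP$.

**Case (T3).** Work in a fixed bounded connected part of the hexagon tiling, with $n$ large. The nearest shell of a vertex has three points. Its image cannot split into smaller shells, so by Lemma A.1 it is an equilateral triangle centered at the image of the vertex. If edge midpoints are present, (6) shows that $\xi_n$ preserves them.

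Identify $\mathbb R^2$ with $\mathbb C$. The ratio $(\xi_n(q)-\xi_n(p))/(q-p)$ is then the same for the three edges $pq$ at a vertex, and hence for all edges. So $\xi_n$ is a similarity on the vertices and midpoints. If face centers are present, (6) places the image of each at the centroid of the images of its six nearest midpoints. This proves the claim.

**Cases (T1) and (T2).** To avoid tracking ranges of $n$, fix a nonprincipal ultrafilter, and let $\mathbb F$ be the corresponding ultrapower of $\mathbb R$. It is an ordered field, and the maps $\xi_n$ define a map $\xi:P\to\mathbb F^2$. Finitely many polynomial identities that hold for $\xi$ hold simultaneously for infinitely many $\xi_n$. It is therefore enough to show that $\xi$ is affine.

After a fixed similarity, $P$ is $\Lambda$ or $\Lambda\setminus2\Lambda$, where $\Lambda$ has a basis

$$a=(1,0),\qquad b=(b_1,h),\qquad0\le b_1<1,\quad h\ge\sqrt3/2,$$

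and $a$ is a shortest nonzero vector. *Row $j$* is $P\cap(jb+\mathbb Za)$, and it is *full* if it equals $jb+\mathbb Za$. Odd rows are full. A row that is not full has step $2a$.

Every shell of $P$ about a point $p\in P$ consists of pairs $p\pm v$. Consider the identity

$$\xi(p+v)+\xi(p-v)=2\xi(p). \tag{7}$$

*Midpoint rule: if (7) is known for all but at most two pairs in a shell, then it holds for all of them.* To see this, note that each known pair lies in one shell of $X_n$ and contributes zero to its sum. Remove these pairs. At most four points remain. By Lemma A.1 and §A.1, they split into sets of size two or four that are symmetric about $\xi_n(p)$. Since $\xi_n(q)\to q$, the opposite pairs are those in (7).

*Step 1: $\xi$ is affine on every full row.* Unless $P$ is the triangular lattice, each shell of radius $1$ has at most four points. The midpoint rule then applies with $v=a$.

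Let $P$ be the triangular lattice. Choose minimal vectors $v_1=a,v_2,v_3$ with sum zero, and let $\tau_i$ be the shift by $v_i$ acting on functions on $P$. Put

$$e_1=\sum_i\tau_i,\qquad e_2=\sum_i\tau_i^{-1}=\sum_{i<j}\tau_i\tau_j.$$

On the span of the shifts of $\xi$, identity (6) for the radii $1$ and $\sqrt3$ gives $e_1+e_2=6$ and $e_1e_2=9$. Hence $E=e_1-3$ satisfies $E^2=0$. The relation $\tau_i^3-e_1\tau_i^2+e_2\tau_i-1=0$ becomes

$$(\tau_i-1)^3=E(\tau_i^2+\tau_i).$$

Thus $(\tau_i-1)^6\xi=0$ for each $i$, and $\xi$ is a polynomial in the lattice coordinates. So is $q_v(p)=|\xi(p+v)-\xi(p)|^2$ for each $v\in\Lambda$.

A nonempty set of sixth roots of unity with sum zero is a union of opposite pairs or an equilateral triangle. By Lemma A.1, at each $p$ one of the following therefore holds:

1. $q_{v_i}=q_{-v_i}$ for $i=1,2,3$;
2. $q_{v_1}=q_{v_2}=q_{v_3}$ and $q_{-v_1}=q_{-v_2}=q_{-v_3}$.

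Each alternative is the vanishing of a sum of squares of polynomials. The product of the two sums vanishes on $\Lambda$, so one alternative holds identically.

Now use $q_{-v}(p)=q_v(p-v)$. Under the first alternative, $q_a$ is constant along rows. Under the second, $q_a$ is a polynomial invariant under all shifts $v_i-v_j$, so it is constant. In both cases $k\mapsto\xi(p+(k+1)a)-\xi(p+ka)$ is a vector polynomial of constant squared norm. Over an ordered field such a polynomial is constant. This proves Step 1.

*Step 2: if $\xi$ is affine on the row of $p$, $v\in\{b,b-a\}$ and $p+v\in P$, then (7) holds.* We have $|v|^2\le1+h^2<4h^2$. So the shell of radius $|v|$ meets only the row of $p$ and the two adjacent rows, in at most two points each. A pair in the row of $p$ already satisfies (7), and the midpoint rule applies.

*Step 3: $\xi$ is affine.* Let $q\in P$, and suppose $q+b$ lies in a full row. Apply Step 2 at $q+b$ with $v=b$, and at $q+b+a$ with $v=b-a$. Subtracting gives

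$$\xi(q+2a)-\xi(q)=2\big(\xi(q+b+a)-\xi(q+b)\big).$$

The same argument applies with $(a,b)$ replaced by $(-a,-b)$. Of two adjacent rows at least one is full, so $\xi$ is affine on all rows, with a common slope. Write $\xi(ia+jb)=iu+w_j$. Step 2 with $v=b$ now applies at some point of every row, and gives $w_{j+1}+w_{j-1}=2w_j$. Hence $\xi$ is affine. ∎

### B.3 Isolated Progressions

Let $X$ be balanced and not collinear. The function $D$ of Table 1 is positive, finite and $1$-Lipschitz. If $D(x)>\ell(x)$, the nearest neighbors of $x$ are two points $x\pm a$. We then write $L(x)=x+\mathbb Za$.

**Lemma B.3.** *Suppose $D(x)>2\ell(x)$. Put $e=\ell(x)=|a|$ and $L=L(x)$.*

*(a) $X$ and $L$ agree on $B(x,D(x))$. The points of $X\triangle L$ at distance $D(x)$ from $x$ form a nonempty subset of $X$ that lies off the line of $L$ and has centroid $x$.*

*(b) $L(x\pm a)=L$ and $|D(x\pm a)^2-D(x)^2|\le e^2$.*

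*(c) Every $z\in X\triangle L$ satisfies*

$$2|\langle z-x,a\rangle|\le|z-x|^2-D(x)^2+2e^2.$$

*Proof.* Put $Y=X\triangle L$, $x_j=x+ja$ and $d_j=\operatorname{dist}(x_j,Y)$.

Suppose $d_j>e$, and suppose a point $z\in Y$ nearest to $x_j$ lies on the line of $L$. The neighbor of $x_j$ in the direction of $z$ then belongs to $X\cap L$ and has $z$ as its unique nearest point in $Y$. This contradicts (3).

So whenever $d_j>e$, all nearest points lie off the line and belong to $X\setminus L$. By (3) they have centroid $x_j$. Moreover $D(x_j)=d_j$ and $L(x_j)=L$.

The sets $X$ and $L$ agree on the closed disc of radius $e$ about $x$, so $d_0>e$. This proves (a), and gives $d_0>2e$ and $d_{\pm1}>e$.

Apply (5) to the nearest points of $x_0$, and then to those of $x_{\pm1}$. We get $d_{\pm1}^2\le d_0^2+e^2$ and $d_0^2\le d_{\pm1}^2+e^2$, which proves (b). Expanding $|z-x_{\pm1}|^2\ge d_0^2-e^2$ gives (c). ∎

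### B.4 Reconstruction by Rows

The next proposition treats the case of a collinear limit. We often suppress the index $n$ on points, and all asymptotic notation refers to $n\to\infty$.

**Proposition B.4.** *Let $X_n$ be balanced and not collinear, with $0\in X_n$, $D(0)=1$ and $\varepsilon_n:=\ell(0)\to0$. Assume:*

> **(H)** *If $y\in X_n$ is a bounded sequence with $\ell(y)=O(\varepsilon_n)$, and each $y$ lies on the boundary of an open disc of radius $1/5$ that misses $X_n$, then $D(y)/\varepsilon_n\to\infty$.*

*Then $X_n$ is standard for large $n$.*

*Proof.* Rotate so that $L(0)$ is horizontal. Call a bounded sequence $x\in X_n$ *regular* if $\ell(x)=O(\varepsilon_n)$, $D(x)\to1$, and $L(x)$ is horizontal for large $n$. The sequence $0$ is regular.

Let $x$ be regular, and write $L=L(x)=x+\mathbb Za$, $e=|a|$ and $D=D(x)$. Moving a bounded distance along $L$ takes $O(1/e)$ steps. By Lemma B.3(b), this changes $D^2$ by $O(e)$. Lemma B.3(a) therefore gives, for every fixed $R$ and large $n$,

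$$X_n\text{ and }L\text{ agree on the part of }B(0,R)\text{ within distance }3/4\text{ of the line of }L. \tag{8}$$

*Step 1: the neighboring rows.* By Lemma B.3(c), the points of $X_n\triangle L$ nearest to $x$ have horizontal offset at most $e$ from $x$. Their heights relative to $x$ are thus $\pm D+O(e^2)$. Since their centroid is $x$, there is an upper one $y^+$ and a lower one $y^-$.

The corresponding points for $x+3a$ have horizontal offset between $2e$ and $4e$ from $x$, and the same heights up to $O(e^2)$. Hence $\ell(y^\pm)=O(e)$.

The disc of radius $1/5$ internally tangent to $B(x,D)$ at $y^\pm$ misses the line of $L$, and so misses $X_n$. Hypothesis (H) gives $D(y^\pm)/e\to\infty$. Therefore the progressions

$$L^\pm:=L(y^\pm)=y^\pm+\mathbb Zb^\pm,\qquad|b^\pm|=O(e),$$

are defined. For every fixed $C$ and large $n$, $X_n$ agrees with $L^\pm$ on $B(y^\pm,Ce)$. In particular, $L^\pm$ does not depend on the choice of $y^\pm$. We call $L^+$ and $L^-$ the upper and lower rows of $x$.

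*Step 2: the rows are exact reflections of each other.* Let $x'\in\{x,x+a\}$. Consider a nonempty shell of $X_n\triangle L$ about $x'$ with squared radius $D(x')^2+O(e^2)$.

By Lemma B.3(c), its points have horizontal offset $O(e)$. They are therefore within $O(e)$ of $y^+$ or $y^-$, and belong to $X_n\cap(L^+\cup L^-)$. So there are at most four of them, and by (3) their centroid is $x'$. Their directions from $x'$ are almost vertical, which excludes three points at $120^\circ$. By §A.1, the shell is symmetric about $x'$.

The points $y^\pm$ and $y^\pm+b^\pm$ lie in such shells. Indeed,

$$|y^++b^+-x|^2+|y^+-b^+-x|^2=2D^2+2|b^+|^2,$$

and both terms on the left are at least $D^2$. The same holds for the lower row. Replacing $x$ by $x+a$ changes these squared distances by $O(e^2)$.

Reflection through $x'$ thus sends two consecutive points of $L^+$ into $L^-$, and two consecutive points of $L^-$ into $L^+$. So $L^-=2x'-L^+$ for both choices of $x'$. Consequently

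$$L^-=2x-L^+,\qquad L^\pm+2a=L^\pm. \tag{9}$$

In particular, both rows are horizontal.

*Step 3: $y^+$ is regular, and its lower row is $L$.* Since $x$ is off the line of $L^+$, we have $D(y^+)\le D$. Apply Lemma B.3 at $y^+$. It gives a point $z\in X_n$ below $y^+$, at distance $D(y^+)$ and with horizontal offset $O(e)$. Its vertical drop $t$ satisfies $t\le D$ and $t/e\to\infty$. Hence

$$|z-x|\le D-t+O(e)<D.$$

So $z\in L$. It follows that $D(y^+)\to1$, and that the lower row of $y^+$ is $L(z)=L$. In the same way, $y^-$ is regular with upper row $L$.

*Step 4: iteration.* Starting from $0$ and moving up and down, we obtain rows $L_k$ for $k\in\mathbb Z$, each defined for large $n$. The height of $L_k$ tends to $k$.

Write $L_0=\mathbb Za_0$ and $L_1=y+\mathbb Za_1$, where $y$ is an upper point of $0$. By (9), $L_{k+1}=2z-L_{k-1}$ for every $z\in L_k$. Induction in both directions gives

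$$L_k=ky+\mathbb Za_{k\bmod2},\qquad2a_0\in\mathbb Za_1,\qquad2a_1\in\mathbb Za_0.$$

Let $P_n=\bigcup_{k\in\mathbb Z}(ky+\mathbb Za_{k\bmod 2})$. This set is periodic and symmetric about each of its points. It is therefore balanced, and it is standard by Theorem 4.1.

For large $n$, the set $P_n$ is $(\varepsilon_n/2)$-separated. It contains the lattice generated by $a_0$ and $2y$, whose fundamental parallelogram has area at most $2\varepsilon_n$ and diameter at most $3$. Thus its radius $R_0$ in Lemma B.1 is at most $4\cdot10^4$.

Applying (8) to finitely many rows shows that $X_n$ and $P_n$ agree on $B(0,4\cdot10^4)$ for large $n$. Lemma B.1 gives $X_n=P_n$. ∎

### B.5 Proof of Theorem 4.2

A collinear balanced configuration is symmetric about each of its points, so it is a point or a progression. Suppose, for a contradiction, that $X$ is balanced but neither collinear nor standard.

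For $\lambda>0$, call $x\in X$ *$\lambda$-minimal* if

$$\ell(z)\ge\ell(x)-\lambda|z-x|\qquad\text{for all }z\in X. \tag{10}$$

This notion is invariant under similarities. Given $y\in X$, local finiteness provides a minimizer $y^*\in X$ of $z\mapsto\ell(z)+\lambda|z-y|$. By the triangle inequality,

$$y^*\text{ is }\lambda\text{-minimal},\qquad|y^*-y|\le\ell(y)/\lambda. \tag{11}$$

Let $\lambda_n=1/n$. Choose a $\lambda_n$-minimal point $x_n$ such that

$$D(z)\ge\tfrac12D(x_n)\quad\text{for every }\lambda_n\text{-minimal }z\in B(x_n,nD(x_n)). \tag{12}$$

Such a point exists. Otherwise we could move indefinitely between $\lambda_n$-minimal points, at least halving $D$ each time. The steps would have finite total length, contradicting local finiteness.

*First rescaling.* Consider $(X-x_n)/\ell(x_n)$. By (10), a subsequence converges to a $1$-separated balanced set $P$ in which the distance $1$ occurs.

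If $P$ were not collinear, it would be standard by Theorem 4.1, and then $X$ would be standard by Proposition B.2(b). So $P$ is collinear. Proposition B.2(a) gives $D(x_n)/\ell(x_n)\to\infty$.

*Second rescaling.* Along this subsequence, put $X_n=(X-x_n)/D(x_n)$. In $X_n$ we have $D(0)=1$ and $\ell(0)\to0$. We verify (H) in each of two cases.

**Case 1: along a further subsequence, there is a bounded sequence $y_n\in X_n$ with $\ell(y_n)=o(\lambda_n)$.**

Let $z_n\in X_n$ be any bounded sequence with $\ell(z_n)=O(\ell(y_n))$. By (11), $z_n$ is within $o(1)$ of a $\lambda_n$-minimal point. By (12), $D(z_n)\ge\frac12-o(1)$.

In particular, $D(y_n)$ is bounded away from zero. It is bounded above because $D$ is $1$-Lipschitz. The configurations $(X_n-y_n)/D(y_n)$ therefore satisfy all the hypotheses of Proposition B.4.

**Case 2: there is no such sequence.**

Then for every $K$ there is $c_K>0$ such that $\ell\ge c_K\lambda_n$ on $X_n\cap B(0,K)$ for all $n$. Put $\varepsilon_n=\ell(0)$. For $z\in X_n\cap B(0,K)$, inequality (10) gives

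$$\varepsilon_n\le\ell(z)+K\lambda_n\le(1+K/c_K)\,\ell(z).$$

Let $y_n$ be a sequence as in (H). By this bound, every subsequence of $(X_n-y_n)/\varepsilon_n$ has a further subsequence with a local limit $P'$. We may also assume that the rescaled empty discs converge to an open half-plane with $0$ on its boundary. This half-plane misses $P'$.

Every nonempty shell of $P'$ about $0$ has centroid $0$ and lies in the complementary closed half-plane. It must therefore lie on the boundary line, so $P'$ is collinear. Proposition B.2(a) gives $D(y_n)/\varepsilon_n\to\infty$, and (H) holds.

In both cases, Proposition B.4 shows that a similar copy of $X$ is standard. This is the required contradiction. ∎

## Appendix C: Equilibrium Theory in Hyperbolic Space

### C.1 Free Products of Point Stabilizers

**Lemma C.1.** *For every $d\ge2$ there are points $o_s\in\mathbb H^d$, indexed by a countably infinite set $I$, and a group of isometries $G$ that is a free product $\ast_{s\in I}H_s$ of finite groups, such that:*

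1. *$H_s$ is the stabilizer of $o_s$ in $G$, and acts irreducibly on the tangent space at $o_s$;*
2. *$H_s=H_s'\times H_s''$, where each factor has fixed set $\{o_s\}$;*
3. *the orbits $V_s=Go_s$ are pairwise disjoint, and their union $V$ is separated.*

*For $d=2$, one can take $I=\mathbb Z^2$, with $V_s$ the set of vertices of label $s$ in §5.2.*

*Proof for $d=2$.* Let $G=\ker\theta\subset\Gamma$. Its orbits on $V$ are the label classes. For $s=(i,j)$, put

$$o_s=\alpha^i\beta^jo,\qquad c_s=\alpha^i\beta^jc\,\beta^{-j}\alpha^{-i}.$$

The stabilizer of $o_s$ is $H_s=\langle c_s\rangle=\langle c_s^2\rangle\times\langle c_s^3\rangle$. It remains to show that $G$ is the free product of these groups.

Let $F$ be the free group on $\alpha,\beta$. Its commutator subgroup $F'$ has the Schreier basis $e_{ij}=\alpha^i\beta^j\alpha\beta^{-j}\alpha^{-i-1}$, $j\ne0$. With $e_{i0}=1$, we have $c_{(i,j)}=e_{ij}e_{i,j+1}^{-1}$. This is a triangular change of basis, so the $c_s$ also freely generate $F'$.

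Every element of $F$ is an element of $F'$ times some $\alpha^i\beta^j$. Hence the normal closure of $c^6$ in $F$ is the normal closure of all the $c_s^6$ in $F'$. Therefore $G=\ast_s\langle c_s\mid c_s^6\rangle$.

*Proof for $d\ge3$.* Let $H=\{\pm\mathrm{id}\}\times S_{d+1}\subset O(d)$, where $S_{d+1}$ is the symmetry group of a regular simplex centered at the origin. Let $H$ act on the ball model.

Around an ideal point with trivial stabilizer, choose a closed half-space $U$ whose $H$-translates are pairwise disjoint. Put $\delta=\operatorname{dist}(0,U)>0$. Choose isometries $\gamma_s$, $s\in\mathbb N$, such that the complements of the half-spaces $U_s=\gamma_sU$ are pairwise disjoint. Put $H_s=\gamma_sH\gamma_s^{-1}$ and $o_s=\gamma_s0$.

For $t\neq s$ we have $o_s\in U_t$, and $hU_s\subset U_t$ for every $h\in H_s\setminus\{1\}$. Consider a reduced word $g=h_m\cdots h_1$ with $m\ge1$, $h_k\in H_{s_k}\setminus\{1\}$ and $s_1\ne s$. Induction gives $go_s\in h_mU_{s_m}$. This set is at distance at least $\delta$ from every $o_t$, including $o_{s_m}$. Distinct points $o_s,o_t$ are also at distance at least $\delta$.

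It follows that the free product acts with stabilizers exactly $H_s$, and hence faithfully. The orbits are disjoint, and their union is $\delta$-separated. ∎

### C.2 Neutral Sets Separate Points

Each orbit $V_s$ is neutral at every point of $V$, by Lemma 3.1(c). The next lemma provides many smaller sets with this property.

**Lemma C.2.** *For distinct $v,w\in V_s$, there is a set $W\subset V_s$ that contains $v$, does not contain $w$, and is neutral at every point of $V$.*

*Proof.* Translating by an element of $G$, we may assume $v=o_s$. Write $w=go_s$, where $g=h_m\cdots h_1$ is reduced, $m\ge1$, $h_k\in H_{s_k}\setminus\{1\}$ and $s_1\ne s$.

For each $k$, let $Q_k$ be a copy of one of the quotients $H_{s_k}/H'_{s_k}$ or $H_{s_k}/H''_{s_k}$, chosen so that the image $\bar h_k$ is nontrivial. Form a set $\Sigma$ from $Q_1\sqcup\dots\sqcup Q_m$ by identifying $\bar h_k\in Q_k$ with $1\in Q_{k+1}$ for $k<m$. Only consecutive sets $Q_k$ meet.

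Let $H_t$ act by left multiplication on each $Q_k$ with $s_k=t$, and trivially elsewhere. These sets $Q_k$ are disjoint because the word is reduced. Since $G$ is a free product, we obtain an action of $G$ on $\Sigma$. For every $t$, each point of $\Sigma$ is fixed by $H_t'$ or by $H_t''$.

The point $\omega=1\in Q_1$ is fixed by $H_s$, whereas $g\omega=\bar h_m\ne\omega$. Let $K\supset H_s$ be the stabilizer of $\omega$, and put $W=Ko_s$. Then $v\in W$ and $w\notin W$.

Finally, let $u=\gamma o_t\in V$, with $\gamma\in G$. The point $\gamma^{-1}\omega$ is fixed by $H_t'$ or by $H_t''$. So $K$ contains $\gamma H_t'\gamma^{-1}$ or $\gamma H_t''\gamma^{-1}$. That subgroup preserves $W$ and has fixed set $\{u\}$. By Lemma 3.1(c), $W$ is neutral at $u$. ∎

### C.3 Proof of Theorem 4.4(b)

Each $V_s$ contains $o_s$ and at least one other point, and is invariant under the irreducible group $H_s$. So it lies in no hyperplane. In particular, every nontrivial isometry moves some point of $V_s$.

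Partition $I$ into three infinite sets $I_0,I_1,I_2$, taking $I_0=2\mathbb Z^2$ when $d=2$. Fix a finite set $Z\subset\bigcup_{s\in I_0}V_s$ that lies in no hyperplane. An isometry is determined by its restriction to $Z$, so only countably many isometries map $Z$ into $V$. List the nontrivial ones as $g_1,g_2,\dots$.

Given $J\subset I_1$, we construct $X_J=\bigcup_sW_s$, where each $W_s\subset V_s$ is neutral at every point of $V$. Put $W_s=V_s$ for $s\in I_0\cup J$, and $W_s=\emptyset$ for $s\in I_1\setminus J$.

The sets with $s\in I_2$ are assigned in stages. At stage $k$, choose an unassigned $s\in I_2$ and a point $v\in V_s$ with $w:=g_kv\ne v$.

- If $w\in V_s$, take $W_s$ from Lemma C.2.
- Otherwise, if $w$ lies in an orbit $V_t$ that is still unassigned, first put $W_t=\emptyset$. Whether $w$ belongs to $X_J$ is now decided. Put $W_s=\emptyset$ if it does, and $W_s=V_s$ if it does not.

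Each stage assigns at most two indices, so the process can always continue. Put $W_s=\emptyset$ for every index that is never assigned.

The set $X_J\subset V$ is separated, and it is balanced by Lemma 3.1(b). A nontrivial symmetry of $X_J$ would map $Z$ into $V$, so it would be some $g_k$. But stage $k$ ensures that exactly one of $v$ and $g_kv$ lies in $X_J$. Hence the symmetry group is trivial.

Different sets $J$ give different configurations. A congruence between two of them also maps $Z$ into $V$, so each is congruent to at most countably many others. There are therefore continuum many congruence classes.

For $d=2$, the set $X_J$ contains an orbit of the cocompact group $\theta^{-1}(2\mathbb Z^2)\subset\Gamma$, so it is a Delone set. Since $\Gamma$ is transitive on $V$, only finitely many distances occur in $V$ below any given bound. A smallest distance is therefore attained in $X_J$. ∎
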